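# Choosing a Calibration Budget: One Number Is Hard, Two Are Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the persuasive calibration model of Feng and Tang, a principal chooses a predictor subject to a budget on its expected calibration error (ECE), and an agent acts on her predictions. We ask which budget the agent should demand. We consider the $\ell_1$-norm ECE and a principal who cares only about the agent's action.

As the budget grows, the agent's utility can swing exponentially many times between almost none and almost all of the value of information. It is NP-hard to decide whether any positive budget helps him, and to approximate his best gain within any constant factor. In contrast, if over-confidence and under-confidence receive separate budgets, the best pair can be computed exactly in polynomial time. This pair is never worse for the agent than the best single budget, and it can be far better. The best single budget is also computable in polynomial time when the principal's utility is single-peaked.

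## 1 Introduction

Predictions are often supplied by a party with a stake in the decisions they inform. A user who cannot inspect the model can still require it to be approximately calibrated. Feng and Tang (2025) call the supplier's resulting problem *persuasive calibration*. For a given ECE budget, they describe her optimal predictor and compute it efficiently.

Someone has to set that budget. Zero looks safest, but a perfectly calibrated predictor can withhold information, and some room to exaggerate can persuade the principal to reveal more. Feng and Tang give an example in which a positive budget benefits both players. They otherwise treat the budget as exogenous. We study the problem of choosing it:

> *Which calibration error budget is best for the agent, once the principal's response is taken into account? Can he find it in polynomial time?*

### 1.1 Our Contributions and Techniques

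We work in Feng and Tang's canonical setting, with the $\ell_1$-norm ECE and an event-independent principal. The agent's *share* is his utility, rescaled so that no information gives 0 and observing the event gives 1.

#### Result I: Oscillation and Hardness for a Single Budget (Section 3)

Let $T(y)=\min\{2y,2-2y\}$ be the tent map. With $O(K)$ events and actions, and a principal who simply prefers higher predictions, the agent's share as a function of the budget can follow the iterate $T^K$, which has $2^{K-1}$ peaks (Theorem 3.1). The construction is a *ladder* of events in which each rung applies $T$ once.

When the principal's utility first decreases and then increases, it is NP-hard to tell whether some budget gives a share near 1 or no budget gives a share much above 0 (Theorem 3.2). We place one ladder in each miscalibrated tail. A single budget makes the principal equalize her marginal gains in the two tails, and the ladders line up exactly when a Partition instance has a solution.

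#### Result II: Polynomial Time for One Tail (Section 4)

When the principal's utility is single-peaked, we compute the best budget exactly in polynomial time (Theorem 4.1). This covers the oscillating instances above. We show that the graph of the agent's utility is built recursively from polynomially many affine copies of such graphs for smaller instances. We then search its convex hull without listing the vertices.

#### Result III: Polynomial Time for Split Budgets (Section 5)

Suppose the agent sets one budget for over-confidence and another for under-confidence. For every event-independent principal, we compute the best pair exactly in polynomial time (Theorem 5.1). We show that some best predictor separates into two independent one-tail problems, at one of polynomially many computable *seams*.

### 1.2 Discussions

**The case for splitting the budget.** A predictor that is optimal under a single budget remains optimal under split budgets equal to its own two errors. So splitting never hurts the agent. By Theorem 3.2, it can raise his best share from almost 0 to almost 1. It also requires little extra auditing, since the two errors are determined by the ECE and the mean bias of the predictions.

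**Ties.** The lower bounds hold however the principal chooses among her optimal predictors. The algorithms assume that she chooses in the agent's favor.

### 1.3 Open Questions and Future Directions

**Small numbers.** Our reduction uses exponentially large numbers written in binary. We do not know whether the single-budget problem is strongly NP-hard.

**Other settings.** We do not treat other ECE norms. Our algorithms also rely on binary outcomes and event-independent utilities.

### 1.4 Additional Related Work

Guo and Shmaya (2021) study a sender who pays for miscalibration. Jain and Perchet (2024) and Tang et al. (2025) study persuasion under given calibration requirements. In Ichihashi (2019) and Bergemann et al. (2023), the sender is steered by limits on her information or by a committed decision rule. We know of no earlier work on computing the agent's best calibration budget.

Choosing the budget is a bilevel linear program with one leader variable. Such programs are NP-hard in general (Sugishita and Carvalho, 2025), but that result does not cover the restricted programs that arise here. Our reduction borrows from Disser and Skutella (2015) the idea of solving Partition with two interleaved counters. The ladder realizes a relative of the Klee–Minty cube (Klee and Minty, 1972; Gärtner et al., 2013), and its objective perturbs the sum of tent maps in Yarotsky (2017).

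Our certificates are finite versions of the price functions of Dworczak and Martini (2019) and of Feng and Tang's linear-tailed convex functions. The restriction to finitely many predictions also follows Feng and Tang. The peeling step in Section 4 is related to bi-pooling (Kleiner et al., 2021; Arieli et al., 2023). Storing a convex hull through the tangents between its parts is an idea of Overmars and van Leeuwen (1981).

## 2 Preliminaries

**Environment.** Event $i\in[n]$ has probability $\lambda_i>0$ and generates a binary outcome $Y$ with mean $\theta_i$. After merging events with equal means, $\theta_1<\dots<\theta_n$. A *predictor* maps each event to a distribution over predictions $p\in[0,1]$. With $\kappa(p)=\mathbb E[Y\mid p]$, define
$$\mathrm{ECE}^+=\mathbb E[(p-\kappa(p))^+],\qquad \mathrm{ECE}^-=\mathbb E[(\kappa(p)-p)^+],\qquad \mathrm{ECE}=\mathrm{ECE}^++\mathrm{ECE}^-.$$

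**Players.** The agent has finitely many actions. Action $a$ gives him expected utility $v(a,q)$ when the outcome has mean $q$, so $v(a,\cdot)$ is affine. It gives the principal $u(a)$. At prediction $p$ the agent plays $a^*(p)\in\arg\max_a v(a,p)$, breaking ties in the principal's favor and then by index. Write $U(p)=u(a^*(p))$. The *thresholds* are the kinks of $\max_a v(a,\cdot)$ on $[0,1]$. All data are rational and written in binary.

**Budgets.** A *single budget* requires $\mathrm{ECE}\le\varepsilon$. *Split budgets* require $\mathrm{ECE}^-\le\varepsilon_-$ and $\mathrm{ECE}^+\le\varepsilon_+$. Let $W(\varepsilon)$ and $W(\varepsilon_-,\varepsilon_+)$ be the agent's highest utility among the principal's optimal predictors. Put
$$W_{\rm none}=\max_a\sum_i\lambda_iv(a,\theta_i),\qquad W_{\rm full}=\sum_i\lambda_i\max_a v(a,\theta_i).$$
Utility $W$ corresponds to the *share* $(W-W_{\rm none})/(W_{\rm full}-W_{\rm none})$.

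**Pooling programs.** We treat the two budgets as resources located at infinity. Write $\langle q\rangle=(1,q)$ for real $q$, and $\langle\pm\infty\rangle=(0,\pm1)$. A *pooling program* has:

- resources $0,\dots,\bar n$ at positions $\theta_0<\dots<\theta_{\bar n}$, at least one of them finite, with supplies $\lambda_i\ge0$;
- a finite set of positions $P\subseteq[\theta_0,\theta_{\bar n}]$ containing every $\theta_i$;
- utilities $u_p$ for $p\in P$, with $u_p\geq 0$ at infinite positions.

It is the linear program
$$\max_{x,g\ge0}\ \sum_pu_pg_p\quad\text{s.t.}\quad\sum_px_{ip}=\lambda_i\ \ \forall i,\qquad\sum_ix_{ip}\langle\theta_i\rangle=g_p\langle p\rangle\ \ \forall p.\tag{LP-Pool}$$
A feasible solution is a *plan*. The *pool* at $p$ *uses* resource $i$ if $x_{ip}>0$.

The program of a calibration instance has the events as resources $1,\dots,n$, together with $\theta_0=-\infty$ and $\theta_{n+1}=+\infty$, whose supplies are $\varepsilon_-$ and $\varepsilon_+$. Under a single budget, these two supplies are variables with sum $\varepsilon$. The set $P$ consists of the resource positions, the thresholds, 0 and 1. We take $u_p=U(p)$ and $u_{\pm\infty}=0$. For finite $p$, the second constraint gives the *balance equation*
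$$\sum_{i\in[n]}x_{ip}(p-\theta_i)=x_{n+1,p}-x_{0,p}.$$
The pools at $\pm\infty$ hold unspent budget. The *score* of a plan is the sum of $x_{ip}\,v(a^*(p),\theta_i)$ over events $i$ and finite positions $p$.

**Lemma 2.1.** *Under either kind of budget, the value of the program is the principal's optimal utility, and $W$ is the highest score of an optimal plan. If best responses that tie for the agent never tie for the principal, then the agent's utility under every optimal predictor is the score of an optimal plan.*

*Proof.* A plan defines the predictor that reports $p$ on event $i$ with probability $x_{ip}/\lambda_i$. This predictor meets the budgets, and the players' utilities are the objective and the score.

Conversely, fix a predictor and an action $a$ that it induces with positive probability. Let $[\underline p,\overline p]$ be the set of predictions at which $a$ is a best response; its endpoints lie in $P$. Let $\nu_i$ be the probability that event $i$ occurs and $a$ is played.

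If the mean outcome under $\nu$ is below $\underline p$, put $\nu$ in the pool at $\underline p$. The budget needed is
$$\sum_i\nu_i(\underline p-\theta_i)\le\mathbb E\big[(p-\kappa(p))^+\mathbf 1\{a^*(p)=a\}\big].$$
The new action $a'=a^*(\underline p)$ is at least as good as $a$ for the principal. It is also at least as good for the agent. Indeed, if $\underline p=\overline p$ then $a'=a$. Otherwise the affine function $v(a',\cdot)-v(a,\cdot)$ vanishes at $\underline p$ and is nonpositive just to its right. A mean above $\overline p$ is symmetric.

In the remaining case, decompose $\nu$ along the extreme rays of the cone of nonnegative vectors with mean in $[\underline p,\overline p]$. Each part is a single event or has its mean at an endpoint. Put each part in the pool at its mean. This needs no budget, leaves the agent indifferent, and does not hurt the principal.

So every predictor is weakly dominated, for both players, by a plan. If the predictor is optimal, the principal gains nothing. Under the assumption on ties, no action then changes. ∎

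**Price functions.** For a line or a convex piecewise affine function $\Gamma$, let $\Gamma(+\infty)$ be its final slope and $\Gamma(-\infty)$ the negative of its initial slope. A *price function* is a convex function $\Gamma$ on $[\theta_0,\theta_{\bar n}]$ that is affine between consecutive resources and satisfies $\Gamma(p)\ge u_p$ on $P$.

Its *pieces* are the maximal closed intervals on which it is affine, and its *tails* are the pieces containing $\pm\infty$. Its *contacts* are the positions $p\in P$ with $\Gamma(p)=u_p$. It *certifies* a plan if the resources of each pool lie in one piece and every $p$ with $g_p>0$ is a contact.

**Lemma 2.2.** *Every plan and every price function satisfy $\sum_pu_pg_p\le\sum_i\lambda_i\Gamma(\theta_i)$, with equality if and only if $\Gamma$ certifies the plan. Some price function certifies all optimal plans.*

*Proof.* The map $g\langle q\rangle\mapsto g\Gamma(q)$ is the maximum of the linear functionals defined by the pieces. Hence $u_pg_p\le\Gamma(p)g_p\le\sum_ix_{ip}\Gamma(\theta_i)$, with equality exactly under the certifying conditions. Now sum over $p$.

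The dual of (LP-Pool) minimizes $\sum_i\lambda_i\max_p\ell_p(\theta_i)$ over lines with $\ell_p(p)\ge u_p$. Take an optimal dual solution and interpolate $\max_p\ell_p$ between the resources. This gives a price function attaining the optimal value. ∎

In particular, if $\Gamma$ certifies a plan, then $\Gamma(\theta_i)$ is a supergradient of the optimal value with respect to $\lambda_i$.

A line $\ell$ is *critical* if $\ell(p)=u_p$ at two positions of $P$ that are not both infinite. There are at most $|P|^2$ critical lines.

## 3 Oscillation and Hardness for a Single Budget

Fix a rational $\eta\in(0,1/2)$.

**Theorem 3.1 (Exponential oscillation).** *For every $K\ge1$ there are $\bar\varepsilon>0$ and an instance with $2K+3$ events, $2K+4$ actions and nondecreasing $U$ with the following property. For each $\varepsilon\in[0,\bar\varepsilon]$, every optimal predictor gives the agent a share within $\eta$ of $T^K(\varepsilon/\bar\varepsilon)$.*

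**Theorem 3.2 (Hardness).** *For instances in which $U$ is first nonincreasing and then nondecreasing, it is NP-hard to distinguish between two cases.*

- *(Yes) At some budget, every optimal predictor gives the agent a share of at least $1-\eta$.*
- *(No) At every positive budget, every optimal predictor gives the agent strictly less than he gets at budget zero.*

*This holds even when his share at budget zero is at most $\eta$ and some pair of split budgets gives him a share of at least $1-\eta$.*

Section 3.1 constructs the ladder, and Section 3.2 proves both theorems.

### 3.1 The Ladder

Let $H=\lceil30K/\eta\rceil$ and $D=18H^2$. We write $\xi$ for the probability $1/2+\xi/(4D)$, and we leave masses unnormalized. This only rescales budgets and utilities by positive constants. Put
$$b_k=2H+1+18(K-k)\quad(0\le k\le K),\qquad\text{so that } b_0\le3H.$$

**Events and thresholds.** There are events of mass $H$ at $\pm H$, of mass 1 at $\pm b_k$ for $0\le k\le K$, and of mass 2 at $\pm(b_k+3)$ for $k\in[K]$. The thresholds are
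$$0,\qquad\pm(H+1),\qquad\pm(b_k+2),\ \pm(b_k+6)\ \ (k\in[K]),\qquad\pm D.$$

**The agent.** Each threshold $z$ carries a bet of weight $c_z>0$. At true mean $\theta$, the bet pays $c_z(\theta-z)$ if $z\ge0$ and $c_z(z-\theta)$ if $z<0$. Action $a_z$ accepts the bets in $[0,z]$ if $z\ge0$, and those in $[z,0)$ if $z<0$. A default action accepts none. The best response therefore changes exactly at the thresholds.

We set $c_0=1$. The *minor* bets, meaning all except $0$ and $\pm D$, have a small common weight $\tau$. The weight $c_D=c_{-D}$ is chosen later.

**The principal.** Let $\Gamma_0$ be the convex function with $\Gamma_0(-H)=1$ and the following slopes: $1$ on $[-H,H]$, $\pm2$ on $\pm[H,b_K]$, $\pm(K-k+3)$ on $\pm[b_k,b_{k-1}]$, and $\pm\beta$ on the two tails, where $\beta=K+3$. Let $u^0(a_z)=\Gamma_0(z)$, and let $u^0$ be 0 on the default action. The principal's utility is
$$u=M^2u^0+Mu^1+u^2,$$
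with $u^1,u^2$ chosen later. We use the following result.

**Fact 3.3** (Sugishita and Carvalho, 2025, Lemma 6). *Given a rational matrix $A$ and rational vectors $c^0,c^1,c^2$, one can compute in polynomial time a number $M_0$ with the following property. For all $M\ge M_0$ and all $b$, the maximizers of $M^2c^0+Mc^1+c^2$ over $\{x:Ax\ge b\}$ are the lexicographic maximizers of $(c^0,c^1,c^2)$.*

Choose $M$ large enough for both the single-budget and the split-budget program, and so that $u$ orders adjacent actions as $u^0$ does. Then $a^*(z)=a_z$, and $U$ first decreases and then increases. By Lemma 2.1, it suffices to analyze the lexicographically optimal plans.

For the utility $u^0$, the function $\Gamma_0$ is a price function whose contacts are exactly the thresholds. Call the plans it certifies *ladder plans*. Since $\Gamma_0(\pm\infty)=\beta$, the bound in Lemma 2.2 depends only on the total budget. Hence, whenever a ladder plan exists for the given budget, the $u^0$-optimal plans are exactly the ladder plans.

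Let $y_k^\pm$ be the mass of the event at $\pm b_k$ that is placed in pools closer to 0.

**Lemma 3.4.** *The vectors $y$ of ladder plans are exactly those satisfying*
$$y_0^\pm\in[0,1],\qquad0\le y_k^\pm\le T(y_{k-1}^\pm)\ \ (k\in[K]),\qquad y_K^+=y_K^-.$$
*Such a plan has budgets $\varepsilon_\pm=(D-b_0)(1-y_0^\pm)$, and its pool masses are affine in $y$.*

*Proof.* No threshold is a kink of $\Gamma_0$, so each pool draws only on the piece containing it.

Consider the piece $[b_k,b_{k-1}]$. Move the origin to $b_k$, and write $y=y^+_{k-1}$ and $y'=y_k^+$. The pools at 2 and 6 share masses $(1-y',2,y)$ at positions $(0,3,18)$. Matching total mass and mean gives
$$g_2=3(1-y-y'/2),\qquad g_6=4y+y'/2.$$
From $g_2\ge0$ we get $y'\le2-2y$. Summing $\theta-3$ over the pool at 6 gives $3g_6\le15y$, that is, $y'\le2y$. Conversely, if $0\le y'\le T(y)$, then
$$(1-y-y'/2,\ 2-2y-y',\ 0)\qquad\text{and}\qquad(y-y'/2,\ 2y+y',\ y)$$
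are nonnegative balanced pools at 2 and 6 with the required totals.

The pool at $H+1$ balances mass $y_K^+$ at $b_K$ against mass $Hy_K^+$ at $H$. The negative side is symmetric. So the pool at 0 receives masses $H(1-y_K^\pm)$ at $\pm H$, and it balances exactly when $y_K^+=y_K^-$. Finally, the pool at $\pm D$ holds mass $1-y_0^\pm$ from $\pm b_0$ and all of the budget $\varepsilon_\pm$. ∎

In a ladder plan, $y_k^\pm$ is a constant minus the total mass of the pools beyond $\pm b_k$. Therefore $u^1$ and $u^2$ can be chosen to realize any linear objectives in $y$, up to constants.

Write $w=y_K^+$, and let $e=\varepsilon/(D-b_0)$, where $\varepsilon$ is the total budget. Let $L$ be the sum of mass times position over the events above $H$. Then $L\le12KH$, so $L+1\le\eta H^2/2$. The score of a ladder plan is
$$L+H^2w-c_D(D-b_0)\,e+\Psi(y),\tag{1}$$
where $\Psi\ge0$ is the payoff of the minor bets and is affine in $y$. Choose $\tau$, of polynomial bit length, so that the minor bets gain at most 1 under any predictor and $\Psi$ is $2^{-K}$-Lipschitz in the maximum norm. Then
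$$L+H^2\le W_{\rm full}\le L+H^2+1.\tag{2}$$

**Lemma 3.5.** *Let $d_1,\dots,d_N>0$ satisfy $d_k>\sum_{j>k}d_j$. Given $y_0\in[0,1]$, the unique maximizer of $\sum_{k\in[N]}2^{-k}d_ky_k$ subject to $0\le y_k\le T(y_{k-1})$ is $y_k=T^k(y_0)$. The maximum $h(y_0)$ is concave. Its slopes on the $2^N$ dyadic intervals of length $2^{-N}$ are the sums $\sum_ks_kd_k$, where $s_k=+1$ if the $k$-th binary digit of $y_0$ is 0 and $s_k=-1$ otherwise.*

*Proof.* Suppose $k$ is the largest index with $y_k<T(y_{k-1})$. Raise $y_k$ by a small $\delta$, and reset the later coordinates to its iterates. Each $y_j$ moves by at most $2^{j-k}\delta$, so the objective rises by at least $2^{-k}\delta(d_k-\sum_{j>k}d_j)>0$. This proves the first claim.

The slope of $T^k$ is $s_k2^k$. As $y_0$ increases, the vectors $s$ decrease lexicographically, so the slopes of $h$ decrease. ∎

### 3.2 Proofs of Theorems 3.1 and 3.2

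*Proof of Theorem 3.1.* Delete all negative thresholds, and all negative events except $-H$. Set $u^0=1$ on the default action. Then $U$ is nondecreasing, and $-H$ becomes a contact whose pool absorbs any leftover mass of that event. The proof of Lemma 3.4 now gives $\varepsilon_-=0$ and $y_0^+=1-e$, with no constraints except those on $y^+$.

Let $u^1$ realize $\sum_{k\in[K]}4^{-k}y_k^+$, and take $u^2=0$ and $c_D=1/(D-b_0)$. For $e\in[0,1]$, Lemma 3.5 gives $w=T^K(1-e)=T^K(e)$. By (1), the score is within 1 of $L+H^2w$. The prior mean lies in $(0,H)$, so $W_{\rm none}=L$. By (2), the share is within $2/H^2\le\eta$ of $w$. ∎

*Proof of Theorem 3.2.* We reduce from Partition: given integers $\rho_1,\dots,\rho_N\ge0$, are there signs with $\sum_ks_k\rho_k=0$? By padding, assume that the first $r=\lceil\log_2(8/\eta)\rceil$ integers are zero. Take $K=N+1$ and $c_D=2H^2/(D-b_0)$, and put
$$d_k^-=2^{-k},\qquad d_k^+=2^{-k}+\frac{2^{-N}\rho_k}{1+\sum_j\rho_j}.$$
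Both sequences satisfy the hypothesis of Lemma 3.5; let $h^\pm$ be the corresponding functions. Let $u^1$ realize $\sum_{k\in[N]}2^{-k}(d_k^+y_k^++d_k^-y_k^-)$, and let $u^2$ realize $w$. The prior mean is 0, so $W_{\rm none}=0$.

Distinct sums $\sum_ks_k2^{-k}$ differ by at least $2^{1-N}$, while $\sum_k(d_k^+-d_k^-)<2^{-N}$. Consequently:

> $(\ast)$ The slope of $h^+$ with sign vector $s$ equals the slope of $h^-$ with sign vector $s'$ if and only if $s=s'$ and $\sum_ks_k\rho_k=0$.

For $e\in[0,2]$ ladder plans exist. Since $w=0$ is always allowed, the equation $y_K^+=y_K^-$ does not restrict the earlier coordinates. So an optimal plan has $y_k^\pm=T^k(y_0^\pm)$ for $k\le N$, and it solves
$$\max\ h^+(y_0^+)+h^-(y_0^-)\quad\text{s.t.}\quad y_0^++y_0^-=2-e.\tag{3}$$
Subject to this, it maximizes $w$. At $e=0$ we have $y_0^\pm=1$ and all other coordinates vanish. The score is then $W(0)\in(0,L+1]$, a share of at most $\eta$.

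**Yes case.** Take a solution $s$ whose first $r$ signs are $-1$. Let $\bar y\ge1-2^{-r}$ be the midpoint of its dyadic interval, and choose $e=2-2\bar y\le\eta/4$. By $(\ast)$ and concavity, $(\bar y,\bar y)$ solves (3). Since $T^N(\bar y)=1/2$, this solution allows $w=1$, so every optimal plan has $w=1$. By (1) and (2), its score is at least
$$W_{\rm full}-1-\eta H^2/2\ge(1-\eta)W_{\rm full}.$$

**No case, $0<e\le2$.** If both $y_0^+$ and $y_0^-$ were interior to dyadic intervals, optimality in (3) would force equal slopes, contrary to $(\ast)$. So one of them is a multiple of $2^{-N}$. On that side $y_N\in\{0,1\}$, and hence $w=0$. Every coordinate of $y$ is within $2^Ke$ of its value at $e=0$. By (1), the score is at most $W(0)-2H^2e+e<W(0)$.

**No case, $e>2$.** An optimal plan has $u^0$-value at least $\Gamma_0(D)+\Gamma_0(-D)$, since this is already attainable at $e=2$. The total mass is at most $3H$, and every action other than $a_{\pm D}$ has $u^0\le5\beta H$. Those actions therefore contribute at most $15\beta H^2\le\Gamma_0(-D)\le\Gamma_0(D)$. It follows that the actions $a_{\pm D}$ together receive mass at least 1. The bets at $\pm D$ then lose at least $2H^2$, so the score is at most $W_{\rm full}-2H^2<0<W(0)$.

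**Split budgets.** In either case, the budgets $\varepsilon_\pm=(D-b_0)2^{-N-1}$ force $y_0^\pm=1-2^{-N-1}$. Then $y_N^\pm=1/2$ and $w=1$. The share is at least $1-\eta$, as in the Yes case. ∎

## 4 Polytime Algorithm for One Tail

Call $U$ *single-peaked* if its maximum is attained by only one action, played on an interval $[\underline p,\overline p]$, and $U$ is nondecreasing to the left of that interval and nonincreasing to its right.

**Theorem 4.1.** *If $U$ is single-peaked, a budget maximizing $W(\varepsilon)$ can be computed in polynomial time.*

We derive this from a more general statement, which Section 5 also needs. Fix a pooling program, any linear score, a set of *forbidden* positions and a closed interval $J$. A plan is *admissible* if $g_p=0$ for all forbidden $p$ and $g_{\theta_0}\in J$.

**Proposition 4.2.** *Let the supply of the last resource be a parameter $t\in[0,\lambda_{\bar n}]$. Among the admissible plans that are optimal in (LP-Pool) for their own $t$, we can find one of highest score in polynomial time, or report that none exists.*

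The proof has two ingredients: a recursion for the score (Section 4.1) and a search over that recursion (Section 4.2).

### 4.1 Peeling Off the Top Pool

In *subprogram* $(i,t)$, the resources below $i$ keep their supplies, resource $i$ has supply $t\in[0,\lambda_i]$, and the others have none. Let $V_i(t)$ be its value, which is concave and piecewise affine in $t$. Let $F_i(t)$ be the highest score of an admissible optimal plan, or $-\infty$ if there is none. Both can be evaluated by linear programming.

**Lemma 4.3.** *In polynomial time we can divide each $[0,\lambda_i]$ into closed intervals of two kinds.*

- *On a **leaf**, $V_i$ is affine.*
- *On a **link**, $F_i(t)\ge\sigma(t)+F_j(\psi(t))$, with equality in the interior. Here $j<i$, the map $\psi$ is affine and nonconstant, and $\sigma$ is affine or identically $-\infty$. All three are computed explicitly.*

*Proof.* The function $V_0$ is linear, so let $i\ge1$. Call $\ell(\theta_i)$ a *critical price* when $\ell$ is a critical line; $u_{\theta_i}$ is one of these. For each critical price $c$, compute the interval of maximizers of $V_i(t)-ct$. These intervals are the leaves.

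Fix an open gap that they leave uncovered. Take $t$ in the gap and a price function $\Gamma$ certifying all optimal plans of $(i,t)$. Since $\Gamma(\theta_i)$ is a supergradient of $V_i$ at $t$, it is not a critical price. So the line $\ell$ that $\Gamma$ follows just left of $\theta_i$ is not critical.

**Only one pool uses resource $i$.** Consider a pool that uses $i$ in an optimal plan. If it used nothing else, we would have $\Gamma(\theta_i)=u_{\theta_i}$. If it used both $\pm\infty$, then $\Gamma$ would be affine, and
$$\Gamma(+\infty)=-\Gamma(-\infty)\le0\le u_{+\infty}\le\Gamma(+\infty)$$
would give the same equality. Both cases are impossible. So the pool sits at a finite contact $p$ on $\ell$, strictly between its lowest resource $\theta_j$ and $\theta_i$.

Since $\ell$ is not critical, $p$ is its only contact. Thus every optimal plan puts all of resource $i$ in the pool at $p$. For each $p$, the set of $t$ at which some optimal plan does this is closed in the gap. These finitely many sets partition the gap, so $p$ is constant on it. We find $p$ by solving the program at the midpoint.

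**This pool is determined by $t$.** Any pool that uses a resource strictly between $j$ and $i$ lies in the same piece of $\Gamma$, so it is the pool at $p$. Hence that pool takes all of resources $j+1,\dots,i$ and part of resource $j$. Put $\delta_k=\theta_k-p$, read as $\pm1$ when $\theta_k=\pm\infty$. The leftover $\psi(t)$ of resource $j$ satisfies
$$t\delta_i+\sum_{j<k<i}\lambda_k\delta_k+(\lambda_j-\psi(t))\,\delta_j=0,\qquad\delta_j<0<\delta_i.$$
Adding resources below $p$ strictly lowers the left side. So $t$ determines the pool, and $j$ is nonincreasing in $t$. Divide the gap into at most $\bar n$ intervals according to $j$. On each, $\psi$ is affine and nonconstant.

**The recursion.** Deleting this pool leaves a plan of $(j,\psi(t))$, and adding it to any such plan gives a plan of $(i,t)$. So the optimal plans of the two subprograms correspond. Let $\sigma(t)$ be the pool's score, or $-\infty$ if $p$ is forbidden. Since $p\ne\theta_0$, the condition on $g_{\theta_0}$ is unaffected, and the equality follows. At the endpoints, adding the pool still preserves optimality, by continuity of $V_i$ and $V_j$. This gives the inequality. ∎

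### 4.2 Searching the Recursion

*Proof of Proposition 4.2.* Assume $\lambda_{\bar n}>0$, since otherwise linear programming suffices.

Mark the endpoints of all leaves and links. Then, for $i=\bar n,\dots,1$, mark the image under $\psi$ of each marked point in each link of level $i$. An original endpoint has at most two images, and any other point has at most one. The level falls at each step, so the number of marks grows by a factor of at most $2\bar n+1$. Each mark results from at most $\bar n$ affine maps, so it has polynomial bit length.

A *cell* is a closed interval between consecutive marks of one level. A *run* is a union of consecutive cells. There are polynomially many runs, and $\psi$ maps each cell of a link onto a run. For a run $R$ of level $i$, define
$$S_R(B)=\max_{t\in R}\big(F_i(t)+Bt\big).$$
We want a maximizer for the full run of level $\bar n$ at $B=0$.

With $t$ as a variable, the plans of level $i$ form a polytope. By Lemma 2.2, those optimal for their own $t$ form a union of its faces. Intersecting these faces with the admissibility constraints and with $t\in R$ gives polytopes whose vertices have polynomial bit length. So either $S_R\equiv-\infty$, or $S_R$ is a maximum of finitely many affine functions with slopes in $R$ and coefficients of polynomial bit length.

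We build evaluators for the functions $S_R$ in order of level, and within a level in order of length. Each evaluator also returns a maximizer.

1. **A cell in a leaf.** Optimality is the linear condition $\sum_pu_pg_p=V_i(t)$, so one linear program suffices.

2. **A cell $C$ in a link.** Evaluate its two endpoints directly, and compare with $\max_{t\in C}\big(\sigma(t)+Bt+F_j(\psi(t))\big)$. After a change of variable, this is an explicit term plus $S_{\psi(C)}(B')$, with $B'$ affine in $B$.

3. **A longer run.** Write $R=C\cup R'$, where $C$ is its first cell. If one part has value $-\infty$, always use the other. Otherwise $S_{R'}-S_C$ is nondecreasing, because $R'$ lies to the right of $C$. Precompute
$$B_R=\inf\{B:S_{R'}(B)\ge S_C(B)\}.$$
To evaluate $S_R(B)$, call $S_C$ if $B<B_R$, and call $S_{R'}$ otherwise.

If $B_R$ is finite, it is the crossing point of two of the affine functions above, so it is a rational of known polynomial bit length. Binary search with the earlier evaluators, followed by continued-fraction rounding, therefore finds $B_R$ exactly or shows that it is infinite.

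Every evaluator makes at most one recursive call, so an evaluation follows a single path of polynomial length. The argument $B$ undergoes at most $\bar n$ affine changes along that path. The total time is polynomial. Given the best $t$, linear programming recovers the plan. ∎

### 4.3 Proof of Theorem 4.1

Let $\bar\theta$ be the prior mean. If $\bar\theta\in[\underline p,\overline p]$, every optimal predictor always induces the peak action, and $W$ is constant. By symmetry, assume $\bar\theta<\underline p$. We show that $W(\varepsilon)=W(0,\varepsilon)$.

Take a finitely supported optimal predictor attaining $W(\varepsilon)$. If it always induces the peak action, replace it by the constant prediction $\underline p$. This has $\mathrm{ECE}^-=0$ and $\mathrm{ECE}^+=\underline p-\bar\theta\le\varepsilon$.

Otherwise no optimal predictor has ECE below $\varepsilon$, since mixing it slightly with the constant prediction $\underline p$ would improve it. Consider a prediction $p<\kappa(p)$, and suppose that $\kappa(p)>\underline p$. Some other prediction $p'$ has $\kappa(p')<\underline p$. Moving small proportional parts of both into a balanced pool at $\underline p$ lowers the ECE without hurting the principal, a contradiction. So $\kappa(p)\le\underline p$. Replacing every such $p$ by $\kappa(p)$ hurts neither player, leaves $\mathrm{ECE}^+$ unchanged, and makes $\mathrm{ECE}^-=0$.

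Thus the two budget constraints give the principal the same value, and $W(\varepsilon)=W(0,\varepsilon)$. Budgets above 1 never bind. Apply Proposition 4.2 with $\lambda_0=0$, $\lambda_{n+1}=1$ and all plans admissible. ∎

## 5 Polytime Algorithm for Split Budgets

**Theorem 5.1.** *For every event-independent instance, Algorithm 1 below computes a pair maximizing $W(\varepsilon_-,\varepsilon_+)$ in polynomial time.*

Call a plan *efficient* if it is optimal for its own two budgets, or equivalently if some price function certifies it. By Lemma 2.1, we need an efficient plan of highest score.

Call a plan *clean* if the pools at $\pm\infty$ are empty and no pool uses both budgets. Removing unspent or cancelling budget preserves the score and any certificate, so some best plan is clean. A clean plan has budgets at most 1. Both efficiency and cleanness pass to plans of smaller support. The clean efficient plans therefore form a finite union of polytopes, and a best one exists.

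### 5.1 Structure of a Best Plan

A plan has a *cut* at $k\in\{0,\dots,n\}$ if no pool uses both a resource $\le k$ and a resource $\ge k+1$.

**Lemma 5.2.** *Some best clean efficient plan $x^*$ has a certificate $\Gamma$ for which one of the following holds.*

1. *A tail of $\Gamma$ lies on a critical line.*
2. *Neither tail does, some other piece does, and $x^*$ has a cut.*

*Proof.* In the $n+2$ coordinates $\Gamma(\theta_i)$, the price functions form a polyhedron. It is defined by $n$ convexity inequalities and the inequalities $\Gamma(p)\ge u_p$, and every coordinate is bounded below. The certificates of a best plan form a nonempty face. Let $\Gamma$ be a vertex of that face, and suppose it has $r$ kinks.

Only $n-r$ convexity inequalities are tight, so there are at least $r+2$ contacts. There are $r+1$ pieces, so some piece has two contacts. If these are $\pm\infty$, the piece is the whole line, and it also has a finite contact. In either case the piece lies on a critical line.

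Suppose neither tail is critical. Then $\Gamma$ is not affine, and the clean plans it certifies, with the budgets as variables, form a polytope. Over this polytope, maximize the score and then minimize $\varepsilon_+$. Let $x^*$ be a solution of maximal support.

**Each pool uses consecutive resources.** Suppose pool $p$ uses $j$ and $j'$ but not $k$, where $j<k<j'$. Some other pool $p'$ uses event $k$. The vector $\langle\theta_k\rangle$ is a positive combination of $\langle\theta_j\rangle$ and $\langle\theta_{j'}\rangle$. Exchange a small amount of $k$ in pool $p'$ for that combination from pool $p$.

The objective and the budgets do not change, so $\Gamma$ certifies the new plan. If $j$ or $j'$ is a budget, then $p$ and $p'$ are two contacts on one tail, which is impossible. Otherwise the score does not change, because $v(a,\cdot)$ is affine, and the support grows. This contradicts the choice of $x^*$.

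**There is a cut.** Suppose not. Then for each $k\in[n+1]$, some pool uses both $k-1$ and $k$. We construct by induction a signed perturbation $d^k$, supported within the support of $x^*$, that keeps all pools balanced. It raises the total use of resource $k$ by one and changes no other total, except possibly that of resource 0.

Let pool $p$ use $k-1$ and $k$. It uses some $j<k$ with $\theta_j\ne p$: either $j=k-1$ works, or $\theta_{k-1}=p$ and a lower resource must offset $k$. Add one unit of $k$ to the pool and rebalance with a multiple of $j$. If $j\ge1$, cancel the change in its total with a multiple of $d^j$.

For small $\delta>0$, both plans $x^*\pm\delta d^{n+1}$ are clean and certified by $\Gamma$. Their scores average to the maximum, so both attain it. One has smaller $\varepsilon_+$, a contradiction. ∎

### 5.2 Seams

A *seam* is a triple $(i,\ell,\zeta)$ consisting of an event $i$, a line with $\ell(\theta_i)\ge u_{\theta_i}$, and a mass $\zeta\in[0,\lambda_i]$. A clean plan with certificate $\Gamma$ *fits* the seam if:

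- $\Gamma\ge\ell$ and $\Gamma(\theta_i)=\ell(\theta_i)$;
- no pool uses resources strictly on both sides of $i$;
- the pools below $\theta_i$ hold mass $\zeta$ of event $i$.

**Lemma 5.3.** *Given a seam, we can in polynomial time return an efficient plan whose score is at least that of every plan fitting the seam, or conclude that no plan fits it.*

*Proof.* Define an *upper program* with resources $i,\dots,n+1$, positions $P\cap[\theta_i,+\infty]$, and utilities $\max\{u_p,\ell(p)\}$. Give event $i$ the supply $\lambda_i-\zeta+1$, which includes one extra unit, and let the budget range over $[0,1]$. Forbid each $p>\theta_i$ with $u_p<\ell(p)$. Take $J=[1,2]$ if $u_{\theta_i}=\ell(\theta_i)$, and $J=\{1\}$ otherwise. Define the *lower program* symmetrically, with supply $\zeta+1$ for event $i$.

Apply Proposition 4.2 to both programs. In each, the pool at $\theta_i$ can contain only event $i$. If both calls return plans, remove the extra units from those pools and add the two plans together.

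Each of the two plans has a certificate that dominates $\ell$. Both certificates equal $\ell$ at $\theta_i$, because that pool was nonempty. They therefore join into a convex function, which is a price function of the original program. By admissibility, every remaining pool sits at a position whose utility was not raised. So the combined plan is certified, and hence efficient.

Conversely, split a plan that fits the seam into its pools below $\theta_i$ and its other pools. Add an extra unit at $\theta_i$ to each half. Both halves are admissible, and the restrictions of $\Gamma$ certify them. So both calls return plans, each scoring at least as much as the corresponding half. ∎

It remains to list the seams. For $0\le k<i\le n$ and a critical line $\ell$, let LP-Seam$(k,i,\ell)$ be the following linear program. Choose $\zeta\in[0,\lambda_i]$, and distribute events $k+1,\dots,i-1$ together with mass $\zeta$ of event $i$ among pools in $P\cap[\theta_{k+1},\theta_i)$, using no budget. Maximize $\sum_pu_pg_p-\ell(\theta_i)\zeta$.

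**Lemma 5.4.** *In case 2 of Lemma 5.2, possibly after reflecting the instance, $x^*$ fits a seam $(i,\ell,\zeta)$ with the following properties. The line $\ell$ is critical, and for some $k<i$, the program LP-Seam$(k,i,\ell)$ is feasible and all its optimal solutions have this value of $\zeta$.*

*Proof.* Let $k$ be a cut. After reflecting if necessary, $\Gamma$ follows a critical line $\ell$ on $[\theta_j,\theta_{j+1}]$ for some $j\ge k$. Take the least such $j$. Neither tail is critical, so $1\le j\le n-1$. Put $i=\max\{j,k+1\}$.

Either the cut lies just below $i$, or $\Gamma$ has a kink at $\theta_i$. In both cases no pool uses resources on both sides of $i$. So $x^*$ fits $(i,\ell,\zeta)$ for some $\zeta$. If $i=k+1$, then $\zeta=0$, which is the only feasible value in LP-Seam.

Suppose $i>k+1$. By Lemma 2.2, the objective of LP-Seam is at most $\sum_{k<h<i}\lambda_h\Gamma(\theta_h)$. The pools of $x^*$ in $[\theta_{k+1},\theta_i)$ attain this bound. Hence $\Gamma$ certifies every optimal solution.

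Divide $[\theta_{k+1},\theta_i]$ at the kinks of $\Gamma$, and process the resulting intervals $[\theta_h,\theta_{h'}]$ from left to right. In a certified solution, the pools in $[\theta_h,\theta_{h'})$ hold exactly:

- the mass of event $h$ not placed in lower pools;
- all events strictly between $h$ and $h'$;
- some mass of event $h'$.

By the choice of $j$, this piece is not critical, so it has at most one contact. The balance equation at that contact determines the mass of event $h'$. If $[\theta_h,\theta_{h'})$ has no contact, that mass is zero. By induction, all optimal solutions have the same $\zeta$. ∎

### 5.3 The Algorithm and Its Analysis

**Algorithm 1.** Run Steps 1 and 2 on the instance and on its reflection $p\mapsto1-p$.

1. For each critical line $\ell$ with $\ell(-\infty)\ge0$, raise $u_{-\infty}$ to $\ell(-\infty)$ and set $\lambda_0=\lambda_{n+1}=1$. Apply Proposition 4.2 with all plans admissible. Delete the pool at $-\infty$ from the result, and record the plan.
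2. For each $0\le k<i\le n$ and each critical line $\ell$ with $\ell(\theta_i)\ge u_{\theta_i}$, solve LP-Seam$(k,i,\ell)$. If it is feasible, apply Lemma 5.3 to the resulting seam, and record any plan returned.
3. Output the two budgets of a recorded plan of highest score, undoing any reflection.

*Proof of Theorem 5.1.* There are $O(n^2|P|^2)$ calls, each taking polynomial time.

Every recorded plan is efficient. For Step 2, this is Lemma 5.3. In Step 1, a certificate for the modified program is also a price function for the original one, and it certifies the plan once the pool at $-\infty$ is deleted.

Now take $x^*$ and $\Gamma$ from Lemma 5.2. In case 1, we may assume that the left tail lies on a critical line $\ell$. Extend $x^*$ by placing the unspent part of the unit supply of resource 0 in the pool at $-\infty$. Then $\Gamma$ certifies this plan in the modified program for $\ell$, so Step 1 records a plan with at least the score of $x^*$. In case 2, Lemmas 5.3 and 5.4 show that Step 2 does.

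The best recorded plan is therefore an efficient plan of highest score, and its budgets maximize $W(\varepsilon_-,\varepsilon_+)$. ∎

## References

- I. Arieli, Y. Babichenko, R. Smorodinsky, and T. Yamashita. Optimal persuasion via bi-pooling. *Theoretical Economics*, 2023.
- D. Bergemann, T. Gan, and Y. Li. Managing persuasion robustly: The optimality of quota rules. arXiv:2310.10024, 2023.
- Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *SODA*, 2015. arXiv:1311.5935.
- P. Dworczak and G. Martini. The simple economics of optimal persuasion. *Journal of Political Economy*, 2019.
- Y. Feng and W. Tang. Persuasive calibration. arXiv:2504.03211, 2025.
- B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.
- Y. Guo and E. Shmaya. Costly miscalibration. *Theoretical Economics*, 2021.
- S. Ichihashi. Limiting Sender's information in Bayesian persuasion. *Games and Economic Behavior*, 2019.
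- A. Jain and V. Perchet. Calibrated forecasting and persuasion. arXiv:2406.15680, 2024.
- V. Klee and G. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.
- A. Kleiner, B. Moldovanu, and P. Strack. Extreme points and majorization: Economic applications. *Econometrica*, 2021.
- M. Overmars and J. van Leeuwen. Maintenance of configurations in the plane. *Journal of Computer and System Sciences*, 1981.
- N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.
- J. Tang, J. Zhang, F. Fang, and Z. S. Wu. Persuasive prediction via decision calibration. arXiv:2505.16141, 2025.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
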